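# How Dangerous Is It to Underestimate the Edit-Distance Based SoftRegular Constraint?

Claude

*Autonomous unpublished manuscript*

**Abstract** The cost of the edit-distance based SoftRegular constraint is the distance from an assignment to the accepted words of the same length. The original flow network for this constraint measures the distance to all accepted words, which is known to be an underestimate. We determine how large the error can be for each fixed automaton with an infinite language. Up to an additive constant, the worst-case ratio between the cost and its underestimate is always one of
$$1,\ \tfrac43,\ \tfrac32,\ \tfrac85,\ \dots,\ 2-\tfrac2m,\ \dots,\ 2,\ \infty .$$
Each of these values occurs, and the ratio can be computed from the automaton. A finite ratio is also the exact asymptotic approximation factor of a solver that minimises the underestimate. It follows that one can decide whether the additive error is bounded. Deciding whether this error is always zero is PSPACE-complete. However, it is undecidable whether the error is always at most one, even for automata where it is known to be at most two.

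## 1 Introduction

In constraint programming, a soft constraint may be violated at a cost, which the solver tries to minimise. The edit-distance based SoftRegular constraint (van Hoeve et al. 2006) is specified by a deterministic finite automaton (DFA) $M$. An assignment to its $n$ decision variables is a word $x$. The cost $\mathrm{cost}(x)$ is the edit distance from $x$ to the words *of length $n$* accepted by $M$.

He et al. (2013) observed that the flow network originally given for this constraint ignores the length condition. It computes a *relaxed cost* $\mathrm{rel}(x)$, namely the edit distance from $x$ to the whole language of $M$. They gave an assignment with relaxed cost 1 and cost 3, showed that it misleads the search, and designed correct propagators. For a fixed DFA, their propagators take quadratic time in the worst case, whereas the relaxed cost takes linear time.

Their example has five variables, so it does not tell whether the error stays small on long schedules. In this paper, we ask: *given the DFA, by how much can the relaxed cost be wrong?* Let the *ratio* of $M$ be the infimum of the factors $r\ge1$ with $\mathrm{cost}(x)\le r\cdot\mathrm{rel}(x)+O(1)$. We consider DFAs with an infinite language, and only lengths at which some word is accepted.

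One might expect the ratios to be dense in an interval, and, as is usual when two shortest-path functions on words are compared, to be uncomputable. We show that neither is the case. The ratio is $2-2/m$ for an integer $m\ge2$, or $2$, or $\infty$. The integer $m$ measures how a *single* misplaced letter can be repaired, and it is computable. Hence either the error is bounded by a constant, or the worst-case cost exceeds the relaxed cost by at least a third, up to a constant. The DFA in the example of He et al. turns out to be of the first kind, while a DFA with two states is already of the second kind.

Exact additive errors behave differently: error zero is decidable, but error at most one is not. Moreover, if the accepted lengths have no gaps, then the error is zero exactly when the edit distance to the language equals the Hamming distance to it. For such DFAs, the relaxed cost is thus correct only when insertions and deletions never help.

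We know of no earlier general comparison of the two costs. The closest work concerns distances between regular languages. Benedikt et al. (2013) decide whether all words of one regular language are within bounded distance of another, by covering chains of strongly connected components. Section 5.2 adapts their covering technique, which Michaliszyn and Otop (2025) also build on. Benedikt et al. (2014) and Fisman and Meirom (2026) study the number of edits per letter. These measures impose no length condition, and they normalise by the length of the word rather than by its distance. For functions computed by arbitrary distance automata, exact comparison is undecidable (Krob 1994), and comparison within a factor $1+\varepsilon$ is possible (Colcombet and Daviaud 2013). Our bounds use a Lagrangian multiplier for the length condition, a standard device that Menana and Demassey (2009) apply to automata with counters.

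The rest of the paper has the following structure:

- Section 2 defines the costs and the ratio.
- Section 3 replaces the length condition by a penalty.
- Section 4 gives an example with ratio $4/3$.
- Section 5 determines the possible ratios (Theorems 1 and 2) and shows how to compute the ratio (Theorem 3).
- Section 6 treats the additive errors zero (Theorem 4) and one (Theorem 5).
- Section 7 concludes.

## 2 Background

### 2.1 Words and Alignments

Words are over a finite alphabet $\Sigma$, and a *factor* is a contiguous subword. An *alignment* of $x$ with $y$ is a sequence of columns. Each column is a match, a substitution, an insertion (a letter of $y$ only), or a deletion (a letter of $x$ only). The edit distance $\mathrm{ed}(x,y)$ is the least number of non-matching columns. We say that insertions have *type* $+1$ and deletions have *type* $-1$. We write $\Delta(x,y)=\bigl||x|-|y|\bigr|$, so that $\Delta(x,y)\le\mathrm{ed}(x,y)$.

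We use two elementary facts, both read off an optimal alignment:

- **(A1)** Let $s$ be the sign of $|x|-|y|$, and let $0\le i\le\Delta(x,y)$. Some word $u$ obtained from $y$ by $i$ operations of type $s$ satisfies $\mathrm{ed}(x,u)=\mathrm{ed}(x,y)-i$.
- **(A2)** If $x=x_1\cdots x_k$, then any word $y$ can be cut as $y_1\cdots y_k$ with $\mathrm{ed}(x,y)=\sum_j\mathrm{ed}(x_j,y_j)$.

### 2.2 Automata

Throughout, $M$ is a DFA with $q$ states and an infinite language $L$. Transitions may be missing, and every state lies on a path from the start state to an accepting state. Constants hidden by $O(1)$ depend only on $M$.

A length is *admissible* if $L$ has a word of that length, and a word is admissible if its length is. Every run of length at least $q$ contains a cycle of length between $1$ and $q$. Hence consecutive admissible lengths differ by at most $q$.

A *component* is a strongly connected component of $M$ that contains a transition. Its *component language* $F$ consists of the labels of all paths inside it, including the empty word. We have:

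- **(F1)** $F$ is closed under taking factors.
- **(F2)** For all $u,v\in F$, there is a word $w$ with $|w|<q$ and $uwv\in F$.
- **(F3)** For all $y\in F$, there is a non-empty word $w$ with $(yw)^t\in F$ for all $t$. In particular, $y$ can be prolonged within $F$ to any greater length.

### 2.3 Costs

For a non-empty language $K$, the *relaxed cost* and the *penalised cost* of a word $x$ are
$$\mathrm{rel}_K(x)=\min_{y\in K}\mathrm{ed}(x,y),\qquad \mathrm{pen}_K(x)=\min_{y\in K}\bigl(\mathrm{ed}(x,y)+\Delta(x,y)\bigr).$$
We omit the subscript when $K=L$. For admissible $x$, let
$$\mathrm{cost}(x)=\min\{\mathrm{ed}(x,y): y\in L,\ |y|=|x|\}.$$
Note that $\mathrm{rel}_K\le\mathrm{pen}_K\le2\,\mathrm{rel}_K$ and $\mathrm{pen}\le\mathrm{cost}$.

**Definition 1 (Ratio)** The *ratio* $\rho(M)$ is the infimum of all $r\ge1$ for which there is a constant $C$ with $\mathrm{cost}(x)\le r\cdot\mathrm{rel}(x)+C$ for all admissible $x$. It is $\infty$ if there is no such $r$.

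A propagator minimises a cost over all assignments allowed by the current domains. An inequality as in Definition 1 carries over to these minima, so it suffices to consider single words.

## 3 A Penalty Representation of the Length Condition

The relaxed cost can be arbitrarily bad. For $L=(aa)^*\cup b(bb)^*$ and $x=a^{2k+1}$, we have $\mathrm{rel}(x)=1$ and $\mathrm{cost}(x)=2k+1$. We first show that an unbounded cost at bounded relaxed cost is the only way to get a ratio above 2.

**Definition 2 (Elasticity)** The DFA $M$ is *elastic* if $\mathrm{cost}$ is bounded on the admissible words $x$ with $\mathrm{rel}(x)\le q$.

**Lemma 1** *If $M$ is not elastic, then $\rho(M)=\infty$. If $M$ is elastic, then $\mathrm{cost}(x)\le\mathrm{pen}(x)+O(1)$ for all admissible $x$.*

*Proof:* The first claim is immediate. For the second, let $C$ be the bound in Definition 2, let $n=|x|$, and let $y\in L$ attain $\mathrm{pen}(x)$. If $|y|<q$, then $\mathrm{cost}(x)\le n\le\mathrm{pen}(x)+q$. Otherwise we turn $y$ into a word $u$ of length $n$:

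1. If $|y|\ge n$, remove cycles of length at most $q$ from the run of $y$ while its length is at least $n+q$. Then delete fewer than $q$ further letters.
2. If $|y|<n$, repeat a cycle of length at most $q$ as often as possible without exceeding length $n$. Then append fewer than $q$ letters.

In both cases $\mathrm{ed}(y,u)=\Delta(x,y)$ and $\mathrm{rel}(u)<q$. Hence $\mathrm{cost}(x)\le\mathrm{ed}(x,u)+\mathrm{cost}(u)\le\mathrm{pen}(x)+C$. ∎

**Lemma 2** *Every strongly connected DFA is elastic.*

*Proof:* Let $g$ be the greatest common divisor of the cycle lengths. It is standard that all paths between two given states have the same length modulo $g$. Moreover, there is a constant $n_0$ such that, for any two states, every length at least $n_0$ in that residue class occurs.

Let $x$ have admissible length $n\ge n_0+q$, and let $y\in L$ satisfy $\mathrm{ed}(x,y)\le q$. Keep the first $n-n_0-q$ letters of $y$. Consider the state that they reach and the last state of an accepting run of length $n$. Paths from the former to the latter have length $n_0+q$ modulo $g$, so one of them has length exactly $n_0+q$. This yields an accepted word of length $n$ within distance $n_0+2q$ of $y$. Shorter words $x$ have cost at most $|x|<n_0+q$. ∎

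## 4 An Example of an Error That Grows

Consider the two-state DFA for $(a\mid bb)^*$, where shifts $b$ must be worked in pairs. Let $t$ be a positive multiple of 3, and let $x=(aababaa)^t$.

The block $aababaa$ is not a factor of an accepted word. Deleting its middle letter corrects it, so $\mathrm{rel}(x)=t$. A single substitution or insertion does not correct it, as a factor $aba$ or $abbba$ remains.

Take an accepted word of length $7t$ and cut it into $t$ pieces by (A2). Suppose that a piece is at distance $c$ from its block and is longer than it by $b$ letters. Then either $(c,b)=(1,-1)$, or $c\ge2$ and $b\le c$. In both cases $c-b/3\ge4/3$. The values $b$ sum to zero, so $\mathrm{cost}(x)\ge4t/3$. Equality holds: delete the middle letter in two thirds of the blocks, and double both letters $b$ in the others.

The word $x'=(aba)^{t+1}a^{4t-3}$ also has length $7t$, and $\mathrm{rel}(x')=\mathrm{cost}(x')=t+1$. If the other constraints allow only $x$ and $x'$, then a solver using the relaxed cost returns $x$. For large $t$, it pays almost $4/3$ times the optimum.

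## 5 The Ratio of a DFA

We now show that the mechanism of Section 4 accounts for every finite ratio. We first treat one component, and then combine the components.

### 5.1 Repairing a Single Defect

Let $F$ be a component language.

**Definition 3 (Index)** A *defect* is a pair $(u,s)$, where $u$ is obtained from a word of $F$ by one operation of type $s\in\{+1,-1\}$. A *repair* of $(u,s)$ is an alignment of $u$ with a word of $F$ that has $j\ge0$ operations of type $s$, none of type $-s$, and at most one substitution. Its *gain* is $\gamma=j+1$. Its *order* is $\gamma$ if it has no substitution, and $2\gamma$ otherwise. The *index* $\mu(F)$ is the least integer $m\ge2$ such that every defect has a repair of order at most $m$, or $\infty$ if there is no such integer.

A repair thus keeps the change of length that caused the defect, and possibly increases it. The order is defined so that a repair with $c$ operations, gain $\gamma$, and order $o$ satisfies
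$$c-1=\Bigl(1-\frac2o\Bigr)\gamma. \tag{1}$$
Let $\rho_F=2-2/\mu(F)$, where $2/\infty=0$.

**Lemma 3** *Every word $x$ satisfies $\mathrm{pen}_F(x)\le\rho_F\cdot\mathrm{rel}_F(x)+2$.*

*Proof:* This is clear if $\mu(F)=\infty$. Otherwise let $m=\mu(F)$ and $\lambda=1-2/m$, and define
$$\psi(y)=\mathrm{ed}(x,y)+\lambda\,\Delta(x,y).$$
Start with a word $y\in F$ nearest to $x$, so that $\psi(y)\le(1+\lambda)\,\mathrm{rel}_F(x)$.

Suppose that $\Delta(x,y)\ge m$, and let $s$ be the sign of $|x|-|y|$. By (A1), one operation of type $s$ turns $y$ into a word $u$ with $\mathrm{ed}(x,u)=\mathrm{ed}(x,y)-1$. The defect $(u,s)$ has a repair of order at most $m$, with gain $\gamma\le m$ and result $z\in F$. Then $\Delta(x,z)=\Delta(x,y)-\gamma$, and (1) gives $\mathrm{ed}(x,z)\le\mathrm{ed}(x,y)+\lambda\gamma$. Hence $\psi(z)\le\psi(y)$.

Replace $y$ by $z$, and repeat until $\Delta(x,y)<m$. At that point,
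$$\mathrm{pen}_F(x)\le\psi(y)+(1-\lambda)\,\Delta(x,y)\le(1+\lambda)\,\mathrm{rel}_F(x)+2. \qquad ∎$$

**Lemma 4** *If $\mu(F)\ge3$, then for every $t\ge1$ there are words $X_t$ and $X'_t$ with*
$$\mathrm{rel}_F(X_t)\le t,\qquad \mathrm{pen}_F(X_t)\ge\rho_F\,t-1,\qquad \mathrm{rel}_F(X'_t)=\mathrm{pen}_F(X'_t)=t.$$

*Proof:* Let $m=\mu(F)$ if this is finite, and $m=2t+1$ otherwise. Let $\lambda=1-2/m$, so that $(1+\lambda)t\ge\rho_F\,t-1$. Some defect $(u,s)$, obtained from a word $y\in F$, has no repair of order less than $m$. In particular $u\notin F$. We claim that every $z\in F$ satisfies
$$\mathrm{ed}(u,z)-\lambda s\,(|z|-|u|)\ \ge\ 1+\lambda. \tag{2}$$
Put $c=\mathrm{ed}(u,z)\ge1$ and $\gamma=s(|z|-|u|)+1$. Then (2) says that $c-1\ge\lambda\gamma$. There are three cases:

1. If $\gamma\le0$, this holds because $c\ge1$.
2. If $\gamma\ge1$ and $c\ge\gamma+1$, it holds because $\lambda\le1$.
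3. If $\gamma\ge1$ and $c\le\gamma$, consider an optimal alignment. It has $\gamma-1$ more operations of type $s$ than of type $-s$. An operation of type $-s$ would thus force $c\ge\gamma+1$. So the alignment is a repair with gain $\gamma$. Its order is at least $m$, and (1) applies.

Choose $w$ for $y$ by (F3), and let $X_t=(uw)^t$. Then $\mathrm{rel}_F(X_t)\le t$. Cut any $Z\in F$ into $2t$ pieces by (A2). All pieces lie in $F$ by (F1). Apply (2) to the pieces aligned with $u$. For a piece $z$ aligned with $w$, we have $\mathrm{ed}(w,z)-\lambda s(|z|-|w|)\ge0$. Summing gives
$$\mathrm{ed}(X_t,Z)+\Delta(X_t,Z)\ \ge\ \mathrm{ed}(X_t,Z)-\lambda s\,(|Z|-|X_t|)\ \ge\ (1+\lambda)t .$$

Finally, $F$ contains a word of length $|u|$ but does not contain $u$. Hence some $y'\in F$ and $u'\notin F$ differ by one substitution. Choose $w'$ for $y'$ by (F3), and let $X'_t=(u'w')^t$. Each copy of $u'$ needs an operation by (F1), and $t$ substitutions suffice. ∎

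### 5.2 Combining the Components

Not every component matters, because the words of one part of $M$ may be close to those of another part.

A *chain* is a sequence $A=(A_1,\dots,A_k)$ of the languages of $k\ge1$ distinct components, each reachable from the previous one. Its *product* is the concatenation $A_1\cdots A_k$. A chain is *reduced* if no two consecutive entries are comparable under inclusion. We write $A\preceq B$ if there is a non-decreasing map $f$ with $A_j\subseteq B_{f(j)}$ for all $j$, and we call $f$ a *witness*.

**Definition 4 (Principal Chain)** A reduced chain $A$ is *principal* if every reduced chain $B$ with $A\preceq B$ satisfies $B\preceq A$. The entries of principal chains are the *principal languages*.

From now on, $K$ is the union of the products of all principal chains.

**Lemma 5** *There is a constant $h$ such that $|\mathrm{rel}-\mathrm{rel}_K|\le h$ and $|\mathrm{pen}-\mathrm{pen}_K|\le2h$ on all words.*

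*Proof:* It suffices to show that every word of $K$ is within bounded distance of $L$, and conversely. A word in the product of a chain becomes accepted after inserting at most $q+1$ connecting words, each shorter than $q$.

Conversely, take an accepted word and delete the fewer than $q$ letters read between different strongly connected components. The result lies in the product of a chain $A$. Repeatedly dropping the smaller of two comparable consecutive entries shows that $A$ is below a reduced chain. Hence $A\preceq B$ for a principal chain $B$. Use (F2) to join consecutive pieces that the witness maps to the same entry of $B$. This gives a word in the product of $B$ with fewer than $q^2$ insertions. ∎

**Lemma 6** *If $A$ and $B$ are principal and $f$ witnesses $A\preceq B$, then $A=B$ and $f$ is the identity.*

*Proof:* First let $f$ witness $A\preceq A$. Suppose that $f(j)>j$ for some $j$, and take the largest such $j$. Then $j<f(j)\le f(j+1)\le j+1$, so $A_j\subseteq A_{j+1}$. This contradicts $A$ being reduced. Symmetrically, $f(j)<j$ is impossible.

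In general, let $g$ witness $B\preceq A$. Then $g\circ f$ and $f\circ g$ are identities by the first part. So $f$ is a non-decreasing bijection, hence the identity, and $A_j\subseteq B_j\subseteq A_j$ for all $j$. ∎

**Lemma 7** *Let $F$ be a principal language and $X$ a word. For every sufficiently large $n$, there is a word $x$ of length $n$ with*
$$\mathrm{rel}_F(X)\le\mathrm{rel}_K(x)\le\mathrm{rel}_F(X)+2q,\qquad \mathrm{pen}_F(X)\le\mathrm{pen}_K(x)\le\mathrm{pen}_F(X)+4q .$$

*Proof:* Let $F=A_i$ for a principal chain $A=(A_1,\dots,A_k)$. For each $j$, we choose a non-empty word $g_j\in A_j$ such that any component language containing $g_j$ includes $A_j$. To get it, take a word of $A_j\setminus F'$ for each component language $F'$ that does not include $A_j$, and join these words and a letter of $A_j$ by (F2). The required property follows from (F1).

Let $N=\mathrm{pen}_F(X)+q$. Choose *guards* $G_j,G'_j\in A_j$, each containing $N$ disjoint occurrences of $g_j$, and put
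$$x=G_1\cdots G_i\;X\;G'_i\cdots G'_k .$$
By (F3), we can prolong $G'_k$ so that $|x|=n$.

For any $Y\in F$, we can join $G_i$, $Y$, and $G'_i$ into a word of $F$ with fewer than $2q$ additional letters. This gives both upper bounds.

For the lower bounds, let $z$ lie in the product of a principal chain $B$, and fix a corresponding factorisation of $z$. If $\mathrm{ed}(x,z)>\mathrm{pen}_F(X)$, there is nothing to prove. Otherwise fix an optimal alignment. Call a chosen occurrence of $g_j$ *intact* if its letters are matched in consecutive columns, within one factor of $z$. Each non-matching column spoils at most one occurrence, and so does each of the fewer than $q$ cuts in $z$. Hence every guard has an intact occurrence. If that of $g_j$ lies in factor number $\ell$, then $A_j\subseteq B_\ell$.

These occurrences appear from left to right. Using the one in $G_i$, or the one in $G'_i$, we get two witnesses of $A\preceq B$. By Lemma 6, we have $B=A$, and both occurrences of $g_i$ lie in factor number $i$. The part $Z$ of $z$ aligned with $X$ lies between them, so $Z\in F$.

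Let $c$ count the non-matching columns outside this part. Then $\mathrm{ed}(X,Z)+c\le\mathrm{ed}(x,z)$ and $\Delta(X,Z)\le\Delta(x,z)+c$. Both lower bounds follow. ∎

### 5.3 The Possible Ratios

**Theorem 1** *Let $M$ be a DFA with an infinite language. If $M$ is not elastic, then $\rho(M)=\infty$. Otherwise*
$$\rho(M)=2-\frac2m,$$
*where $m\in\{2,3,\dots\}\cup\{\infty\}$ is the largest index of a principal language. In that case there is a constant $C$ such that:*

1. *Every admissible word $x$ satisfies $\mathrm{cost}(x)\le\rho(M)\cdot\mathrm{rel}(x)+C$.*
2. *If $\rho(M)>1$, then for every $t\ge1$ there are words $x,x'$ of the same admissible length with*
$$\mathrm{rel}(x)<\mathrm{rel}(x')\le\mathrm{cost}(x')\le t+C\qquad\text{and}\qquad\mathrm{cost}(x)\ge\rho(M)\cdot t-C .$$

*Proof:* The inelastic case is in Lemma 1. Let $M$ be elastic, and let $r=2-2/m$. We prove both items with $r$ in place of $\rho(M)$. Together they imply $\rho(M)=r$.

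(1) Take a word of $K$ nearest to $x$, say in the product of the principal chain $(A_1,\dots,A_k)$. By (A2), we can cut $x$ as $x_1\cdots x_k$ with $\sum_j\mathrm{rel}_{A_j}(x_j)\le\mathrm{rel}_K(x)$. Lemma 3 gives
$$\mathrm{pen}_K(x)\le\sum_j\mathrm{pen}_{A_j}(x_j)\le r\cdot\mathrm{rel}_K(x)+2q .$$
Now apply Lemmas 1 and 5.

(2) Let $F$ be a principal language of index $m\ge3$, and put $t'=t+2q+2h+1$. Apply Lemma 7 to the words $X_t$ and $X'_{t'}$ of Lemma 4, with a common large admissible length. Call the results $x$ and $x'$. By Lemma 5,
$$\mathrm{rel}(x)\le t+2q+h<t'-h\le\mathrm{rel}(x')\qquad\text{and}\qquad\mathrm{cost}(x)\ge\mathrm{pen}(x)\ge rt-1-2h .$$
Also $\mathrm{pen}(x')\le t'+4q+2h$, so $\mathrm{cost}(x')\le t+O(1)$ by Lemma 1. ∎

**Corollary 1** *Let $\rho(M)$ be finite. A solver that minimises the relaxed cost over a non-empty set of admissible assignments returns one of cost at most $\rho(M)\cdot\mathrm{opt}+O(1)$, where $\mathrm{opt}$ is the least cost in the set. No factor $r$ with $1\le r<\rho(M)$ has this property.*

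*Proof:* The returned assignment has relaxed cost at most $\mathrm{opt}$, so item 1 of Theorem 1 applies. For tightness, use the set $\{x,x'\}$ of item 2. ∎

### 5.4 Revisiting the Example of Section 4

The example generalises to all the values $2-2/m$.

**Theorem 2** *Every value allowed by Theorem 1 occurs. For every integer $m\ge2$, the ratio $2-2/m$ is attained by the minimal DFA for $(a\mid b^{m-1})^*$ over $\{a,b\}$.*

*Proof:* Section 3 gives an example with ratio $\infty$. The other examples are strongly connected. They are therefore elastic by Lemma 2, and their only principal language $F$ is the set of factors of $L$.

The case $m=2$ is trivial, so let $\ell=m-1\ge2$ and $L=(a\mid b^\ell)^*$. Consider one operation on an accepted word:

- An $a$ inserted inside a block $b^\ell$ is repaired by completing both parts, with $\ell$ insertions.
- An inserted or deleted $b$ is repaired by $\ell-1$ further operations of the same type.
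- Any other insertion or deletion leaves the word accepted.

These repairs restrict to factors, so $\mu(F)\le\ell+1$.

Conversely, consider the defect $(aa\,b^i\,a\,b^j\,aa,\ +1)$ with $i=\lfloor\ell/2\rfloor$ and $j=\lceil\ell/2\rceil$. Call a letter $b$ *enclosed* if there is an $a$ somewhere on each side of it. In a word of $F$, every maximal run of enclosed letters has a length divisible by $\ell$. Suppose that a repair performs its substitution first, and then $J$ insertions.

1. Without a substitution, there are $\ell$ enclosed letters in two runs. So $J\ge\ell$, and the order is at least $\ell+1$.
2. If an $a$ is substituted, then there are $\ell$ enclosed letters in two runs, or $\ell+1$ enclosed letters. Their number must reach $2\ell$. So $J\ge\ell-1$, and the order is at least $2\ell$.
3. If a $b$ is substituted, then $\ell-1$ enclosed letters remain. So $J\ge1$ and the order is at least 4, which suffices for $\ell\le3$. For $\ell\ge4$, at least two runs remain, so $J\ge\ell+1$.

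Hence $\mu(F)=\ell+1=m$.

For ratio 2, take the four-state DFA for $(0\mid1234^*5)^*$ and the defects $(0^N134^N,\ -1)$. A repair with fewer than $N-1$ deletions keeps a 0 and a 4 unchanged, so its result contains the factor $123$. The 2 must come from the substitution, and so the 1 and the 3 are original. This is impossible, because no letter lies between them. As $N$ is arbitrary, $\mu(F)=\infty$. ∎

We can also classify the scheduling DFA of He et al. (2013), which is strongly connected and accepts $(\mathsf d^+\mathsf v\mid\mathsf{ev})^*$. Its component language consists of the words that avoid the pairs $\mathsf{de}$, $\mathsf{ed}$, $\mathsf{ee}$, and $\mathsf{vv}$.

An insertion at an end, or into $\mathsf{dd}$, $\mathsf{dv}$, or $\mathsf{vd}$, is repaired by at most one substitution. An insertion into $\mathsf{ev}$ or $\mathsf{ve}$ creates exactly one forbidden pair, which one more insertion separates. A deletion creates at most one forbidden pair, which disappears when an $\mathsf e$ of the pair, or a $\mathsf v$ of $\mathsf{vv}$, is deleted. The index is thus 2. So for this DFA, the error of the relaxed cost is bounded independently of the number of variables.

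### 5.5 Computing the Ratio

We use two known results. Given regular languages $S$ and $T$, one can decide whether $\mathrm{rel}_T$ is bounded on $S$ (Benedikt et al. 2013). Given a nondeterministic finite automaton (NFA) with transition weights 0 and 1, one can decide whether the least weight of an accepting run is bounded over all accepted words (Hashiguchi 1982).

**Theorem 3** *Given a DFA $M$ with an infinite language, $\rho(M)$ is computable. In particular, it is decidable whether $\mathrm{cost}-\mathrm{rel}$ is bounded on the admissible words.*

*Proof:* We first decide elasticity. Let $p=q!$. For each residue $i$ modulo $p$, define two regular languages of words whose lengths have residue $i$. The language $S_i$ contains the admissible words with relaxed cost at most $q$, and $T_i$ contains the accepted words. We claim that $M$ is elastic if and only if $\mathrm{rel}_{T_i}$ is bounded on $S_i$ for every non-empty $S_i$.

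Necessity is clear. For sufficiency, note that a run of length at least $q^2p$ has $qp$ disjoint cycles of length at most $q$. At least $p$ of them have the same length $\ell$. Removing or repeating $p/\ell$ of these changes the length by $p$, using $p$ operations. So if a long word $x\in S_i$ is within distance $C$ of $T_i$, then $\mathrm{cost}(x)\le2C$. The claim follows, and the condition is decidable.

The principal languages are found by finitely many inclusion tests. It remains to compute the index of a component language $F$. For each $m$ and each type, both the defects and the words with a repair of order at most $m$ form regular languages. So we can test whether $\mu(F)\le m$, and it suffices to decide whether $\mu(F)$ is finite.

A defect of type $+1$ always has a repair of order at most $2q$: replace the inserted letter by the label of a cycle of length at most $q$ through the current state.

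For type $-1$, build an NFA that checks that its input is a defect while following a path in the component. On each letter, the path either takes a transition with that letter (weight 0), or stays where it is (weight 1), or, at most once, takes a transition with another letter (weight 0). Every defect is accepted, and its least weight is the least number of deletions in a repair. Hence $\mu(F)$ is finite if and only if these weights are bounded, which is decidable.

By Theorem 1, the difference $\mathrm{cost}-\mathrm{rel}$ is bounded if and only if $\rho(M)=1$. ∎

## 6 Additive Errors

When the error is bounded, one would like to know the least bound. We show that it can be compared with 0, but not with 1.

### 6.1 Error Zero

Call $M$ *exact* if $\mathrm{cost}(x)=\mathrm{rel}(x)$ for all admissible $x$. For admissible $x$, let $\mathrm{ham}(x)$ be the Hamming distance from $x$ to the accepted words of its length.

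**Lemma 8** *Suppose that every length above an admissible length is admissible. Then the following are equivalent:*

1. *$M$ is exact.*
2. *Every admissible word $u$ obtained from an accepted word by one insertion or deletion has $\mathrm{ham}(u)\le1$.*
3. *Every admissible word $x$ has $\mathrm{rel}(x)=\mathrm{cost}(x)=\mathrm{ham}(x)$.*

*Proof:* Item 3 implies item 1. Item 1 implies item 2, since words of equal length at edit distance 1 differ by a substitution.

Assume item 2. We claim that one edit operation between admissible words increases $\mathrm{ham}$ by at most 1. This is clear for a substitution. For an insertion or deletion in $x$, perform the same operation at the same position of an accepted word attaining $\mathrm{ham}(x)$. This does not increase the Hamming distance between the two words. By item 2, the second word is then within Hamming distance 1 of $L$, which proves the claim.

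Now transform a nearest accepted word into $x$, performing the insertions first. All intermediate words are admissible. Hence $\mathrm{ham}(x)\le\mathrm{rel}(x)\le\mathrm{cost}(x)\le\mathrm{ham}(x)$. ∎

**Theorem 4** *Deciding whether a given DFA with an infinite language is exact is PSPACE-complete.*

*Proof:* We first show that it suffices to check the admissible words with relaxed cost at most $q$. Assume that they have no error, and let $x$ be admissible. Among the accepted words nearest to $x$, choose $y$ with minimal $\Delta(x,y)$, and suppose that $\Delta(x,y)>0$.

Let $n'$ be the first admissible length after $|y|$ in the direction of $|x|$, and let $i=\bigl|n'-|y|\bigr|\le q$. By (A1), there is a word $u$ of length $n'$ with $\mathrm{rel}(u)\le i$ and $\mathrm{ed}(x,u)=\mathrm{ed}(x,y)-i$. By assumption, $\mathrm{cost}(u)\le i$. So some accepted word of length $n'$ is also nearest to $x$, contradicting the choice of $y$.

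Thus $M$ is exact if and only if, for each $k\le q$, every admissible word with $\mathrm{rel}\le k$ has $\mathrm{cost}\le k$. Both sets have NFAs of polynomial size. The second one stores a state of $M$, the number of operations, and the net change of length. Inclusion between NFAs is in PSPACE.

For hardness, it is PSPACE-hard to decide whether given DFAs $D_1,\dots,D_r$ over $\Gamma$ together accept all of $\Gamma^+$ (Kozen 1977, by complementation). Let $\Sigma=\Gamma\cup\{1,\dots,r,\#\}$. Let $L$ contain all words except the words $\sigma w$, with $\sigma\in\Sigma$ and $w$ non-empty, of the following two kinds:

- $\sigma=\#$, and $w$ has at most one letter outside $\Gamma$;
- $w\in\Gamma^+$, and $\sigma$ is not the number of a DFA accepting $w$.

This language has a DFA of polynomial size, and all lengths are admissible.

Suppose that no $D_i$ accepts some $w\in\Gamma^+$. Then $\#w$ and all its neighbours by one substitution are rejected, while $1\#w$ is accepted. So $\mathrm{rel}(\#w)=1<\mathrm{cost}(\#w)$.

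Otherwise, one substitution corrects every rejected word $\sigma w$. If $\sigma\ne\#$, replace a letter of $w$ by $\#$. If $\sigma=\#$, replace it by the number of a DFA accepting $w$ when $w\in\Gamma^+$, and by 1 when $w\notin\Gamma^+$. So the DFA is exact. ∎

### 6.2 Error One

Consider an NFA $W$ over an alphabet $\Gamma$, with an integer weight on each transition. It is undecidable whether every non-empty word has an accepting run of total weight at most 0 (Krob 1994; see Almagor et al. 2022).

We may assume that the weights are in $\{-1,0,1\}$. Indeed, we can follow each letter by a fixed number of padding letters that carry the weight in unit steps, and accept wrongly padded words with weight 0. We also give each transition parallel copies with all larger weights up to 1. It is then undecidable whether every non-empty word has an accepting run of weight *exactly* 0.

We encode the weight of a run as a change of length. Let $T$ be the set of transitions of $W$, and let $\Sigma$ be the disjoint union of $\Gamma$, $T$, and $\{0,1,\mathsf c,\mathsf f,\mathsf p,\mathsf r,\bot\}$. For $t\in T$, let $\omega(t)$ be the empty word, $\bot$, or $\mathsf{cf}$, according to whether $t$ has weight $-1$, $0$, or $1$. Define the following regular languages:

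- $P=\{a\,\mathsf p\,\mathsf r: a\in\Gamma\}^*$.
- $R$ contains the words $\prod_{i=1}^n a_i\,t_i\,\mathsf p\,\omega(t_i)\,\mathsf r$, where $n\ge1$ and $t_1,\dots,t_n$ is an accepting run on $a_1\cdots a_n$. The length of such a word is $5n$ plus the weight of the run.
- $U$ contains the words that are not in $\{a\,\bot\,\mathsf p\,\bot\,\mathsf r:a\in\Gamma\}^+$ but give a word of $P$ when every $\bot$ is erased.
- $H$ contains the words in which every $\mathsf c$ is directly followed by $\mathsf f$. It includes $P$, $R$, and $U$.

Let $L=L_0\cup L_1\cup L_2$, where
$$L_0=00P,\qquad L_1=10(R\cup U),\qquad L_2=11H .$$
The admissible lengths are those at least 2. For a non-empty word $v=a_1\cdots a_n$ over $\Gamma$, put
$$x_v=00\prod_{i=1}^n a_i\,\mathsf c\,\mathsf p\,\mathsf c\,\mathsf r .$$

**Lemma 9** *For every admissible $x$ and every $y\in L_j$, we have $\mathrm{cost}(x)\le\mathrm{ed}(x,y)+2-j$.*

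*Proof:* We check item 2 of Lemma 8 for the language $L_2$:

- A letter inserted at position 1 or 2 is replaced by 1, and any other inserted letter by $\mathsf f$.
- After deleting one of the first two letters, replace the new second letter by 1.
- After deleting a letter that follows a $\mathsf c$, replace this $\mathsf c$ by $\mathsf f$.
- Other deletions stay within $L_2$.

Hence $\mathrm{cost}(x)\le\mathrm{rel}_{L_2}(x)$. Finally, $y$ is within distance $2-j$ of $L_2$. ∎

**Lemma 10** *If every non-empty word has an accepting run of weight 0 in $W$, then $\mathrm{cost}(x)\le\mathrm{rel}(x)+1$ for all admissible $x$.*

*Proof:* Let $y\in L$ be nearest to $x$. By Lemma 9, we may assume that $y\in L_0$. Let $k=\Delta(x,y)$. By (A1), some word $u$ of length $|x|$ arises from $y$ by $k$ operations of one type and has $\mathrm{ed}(x,u)=\mathrm{rel}(x)-k$. It suffices to show that $\mathrm{cost}(u)\le k+1$. This is trivial for $k=0$, so let $k\ge1$.

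Replace the first two letters of $u$ by $11$, and every other $\mathsf c$ by $\mathsf f$. This gives a word of $L_2$. It takes at most $k+1$ substitutions, unless $u=00w$ where $w$ is a word of $P$ with $k$ letters $\mathsf c$ inserted.

In that remaining case, replace the first 0 by 1. If $u$ is not of the form $x_v$, replace each $\mathsf c$ by $\bot$, which gives a word of $10U$. If $u=x_v$, take an accepting run of weight 0 on $v$. Turn each block $a_i\,\mathsf c\,\mathsf p\,\mathsf c\,\mathsf r$ into $a_i\,t_i\,\mathsf p\,\omega(t_i)\,\mathsf r$ with two operations, which gives a word of $10R$. In both cases we use $k+1$ operations and obtain the length $|u|$. ∎

**Lemma 11** *If a non-empty word $v$ has no accepting run of weight 0 in $W$, then $\mathrm{cost}(x_v)\ge\mathrm{rel}(x_v)+2$.*

*Proof:* Let $x=x_v$, $n=|v|$, and $k=2n$. Deleting all letters $\mathsf c$ shows that $\mathrm{rel}(x)\le k$. Suppose that $x$ has an alignment with at most $k+1$ non-matching columns with some $z\in L$ of the same length.

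Charge each $\mathsf c$ of $x$ to its own column if that is not a match, and to the next column otherwise. The next column exists and is not a match, since $z\in H$ and $x$ has no $\mathsf f$. It does not contain another $\mathsf c$ of $x$, since these letters are not adjacent. So $k$ distinct non-matching columns are charged, none of them among the first three. At most one non-matching column is uncharged.

1. Let $z\in L_2$. As $x$ has no 1, neither of the first two columns is a match, a contradiction.

2. Let $z\in L_0$. Then $3$ divides $5n$, so $n\ge3$. As $z$ has no $\mathsf c$, every $\mathsf c$ of $x$ is substituted or deleted. There is thus at most one insertion and, the lengths being equal, at most one deletion. Some block of $x$ is affected neither by the deletion nor by the uncharged column. This block yields a factor $a_i\,\tau\,\mathsf p$ of $z$, where $\tau$ is a letter. No word of $L_0$ has such a factor.

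In the two remaining cases $z\in L_1$, and the first column is not a match. So all other uncharged columns are matches, including the second and third. As $z$ starts with $10$ and has no further 0, the first three columns pair $00a_1$ with $10a_1$.

3. Let $z\in10U$. As $z$ has no $\mathsf c$, there is no insertion and hence no deletion. So $z=10\prod_i a_i\,\tau_i\,\mathsf p\,\tau'_i\,\mathsf r$ for some letters $\tau_i,\tau'_i$. Erasing $\bot$ after the prefix $10$ gives a word of $P$ only if all these letters are $\bot$. This contradicts the definition of $U$.

4. Let $z\in10R$. No $a_i$ is in a charged column, so each $a_i$ is matched. These matches cut $z$, after its prefix $10$, into $n$ pieces. Each piece consists of whole blocks $a\,t\,\mathsf p\,\omega(t)\,\mathsf r$, since letters of $\Gamma$ occur only at the starts of blocks. Each piece is obtained from five letters by two operations, so it has length at most 7. Blocks have length at least 4, so each piece is one block. Hence $z$ encodes an accepting run on $v$, of weight $|z|-|x|=0$, a contradiction.

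Therefore $\mathrm{cost}(x)\ge k+2$. ∎

**Theorem 5** *It is undecidable whether a given DFA satisfies $\mathrm{cost}(x)\le\mathrm{rel}(x)+1$ for all admissible $x$. This holds even for DFAs that accept words of every length at least 2 and satisfy $\mathrm{cost}(x)\le\mathrm{rel}(x)+2$ for all admissible $x$.*

*Proof:* A DFA for $L$ is computable from $W$. Lemma 9 gives the bound 2. By Lemmas 10 and 11, the bound 1 holds if and only if every non-empty word has an accepting run of weight 0 in $W$. ∎

## 7 Conclusion

We have determined, for every DFA with an infinite language, the worst-case factor by which the whole-language edit distance underestimates the cost of the SoftRegular constraint. This factor is $2-2/m$, $2$, or $\infty$, and it is computable from the DFA alone. When it is finite, it is exactly what a solver can lose asymptotically by minimising the relaxed cost. One can decide whether the additive error is zero and whether it is bounded, but its least bound is not computable.

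Theorem 3 does not give an efficient algorithm, and the complexity of computing the ratio remains open. It would also be interesting to know which ratios occur for non-unit edit costs, and for soft constraints given by context-free grammars.
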